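# The Greedy Characterization of Monge Arrays Is Quadratically Unstable in Five or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bein, Brucker, Park, and Pathak proved that the northwest-corner-rule greedy algorithm solves the $d$-dimensional transportation problem for all supplies exactly when the cost array is Monge. We ask whether this characterization survives small errors. Suppose that, for an $n\times\cdots\times n$ cost array and all supplies of total mass 1, the greedy solution is within $\varepsilon$ of optimal. How much must an entry change before the array becomes Monge? A simple repair changes each entry by $O(d^2n^2\varepsilon)$. We prove that this is best possible, up to an absolute constant, for all $d\ge5$ and $n\ge2$. In particular, the loss is quadratic in $n$ already for five-dimensional arrays. For $d=3$ and $d=4$ we prove a lower bound of order $n\varepsilon$ and leave the exact order open. The same bounds hold when $\varepsilon$ is the largest violation of a Monge inequality.

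## 1 Introduction

An instance of the $d$-dimensional transportation problem consists of a cost array $C=\{c[i]\}$, indexed by the *cells* $i=(i_1,\dots,i_d)\in\{0,\dots,n-1\}^d$, and nonnegative supply vectors $A_1,\dots,A_d$. We scale each supply vector to have sum 1. The task is to

$$
\begin{aligned}
\text{minimize}\quad & C\cdot X=\sum_i c[i]\,x[i]\\
\text{subject to}\quad & \sum_{i:\,i_k=t}x[i]=a_k[t] &&\text{for all } k \text{ and } t,\\
& x[i]\ge 0 &&\text{for all } i.
\end{aligned}
$$

The greedy algorithm repeatedly takes, in each coordinate, the least index with supply remaining, and ships as much as it can through the resulting cell. Hoffman [5] determined when it is optimal for $d=2$, and Bein, Brucker, Park, and Pathak [2] did so for all $d$. It is optimal for all supplies if and only if $C$ is *Monge*, that is,

$$c[i\wedge j]+c[i\vee j]\le c[i]+c[j]\qquad\text{for all } i,j, \tag{1}$$

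where $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

One direction of this theorem is robust. If every entry of $C$ is within $\varepsilon$ of the corresponding entry of a Monge array, then the greedy solution is within $2\varepsilon$ of optimal. This paper concerns the other direction. *If the greedy algorithm is always nearly optimal, must there be a Monge array nearby?*

Let $\kappa(d,n)$ be the least number with the following property: whenever the greedy algorithm is within $\varepsilon$ of optimal for all supplies, some Monge array is within $\kappa(d,n)\varepsilon$ of $C$ in every entry. The order of the indices is fixed throughout. Adding a concave function of $i_1+\dots+i_d$ shows that $\kappa(d,n)\le d^2n^2/8$. This repair is crude, since it treats every pair of adjacent indices as if it carried the full error. Our main result is that it cannot be improved by more than a constant factor:

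$$\kappa(d,n)=\Theta(d^2n^2)\qquad\text{for all } d\ge5 \text{ and } n\ge2 .$$

We also show that $\kappa(d,n)\ge(n-1)/12$ for all $d\ge3$. Thus an analysis that explains the success of the greedy algorithm by comparison with a Monge array can overstate its error by a factor of order $n^2$, even in a fixed dimension. We do not treat $d=2$.

The question belongs to the stability theory begun by Hyers and Ulam [6]. They showed that an approximately convex function of a fixed number of variables is uniformly close to a convex one. Kalton and Roberts [7] proved a dimension-free analogue for approximately additive set functions. The closest earlier work is by Chierichetti, Dasgupta, and Kumar [3], who considered set functions, which are our arrays with $n=2$. They showed that a function violating (1) by at most 1 is within $O(d^2)$ of a submodular function, and that the distance can be $\Omega(\sqrt d)$. The repair above is theirs. Their examples grow by acquiring more coordinates, so they give no growing lower bound when $d$ is fixed. Our examples need only five coordinates. A lifting argument then carries them to all larger dimensions, including the case $n=2$. For two marginals, Luo and Yang [8] bound transportation errors in terms of violated Monge inequalities, which is the opposite direction from ours.

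Like the lower bound in [3] and the non-extendability certificates of Seshadhri and Vondrák [10], our lower bounds add up Monge inequalities so that most terms cancel. To produce the cancellation we use a familiar fact about matchings: moving the exposed vertex from one end of a path to the other changes every matched edge. A path of length $n$ gives the linear bound. The quadratic bound requires two further ideas. We fold paths of length about $n^2$ into a grid of side $n$, and we cancel the terms that remain in the first and last layers of the array.

Section 2 defines three measures of the failure of the Monge property and records the elementary relations among them. Section 3 treats three-dimensional arrays and sets up the method. Section 4 proves the quadratic bound, and Section 5 closes with some remarks.

## 2 Three Measures of Failure of the Monge Property

Write $\langle i\rangle$ for the array with a single 1 in cell $i$, and $\|\cdot\|$ for the sum of the absolute values of the entries. The *exchange vector* of cells $i$ and $j$ is

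$$E(i,j)=\langle i\wedge j\rangle+\langle i\vee j\rangle-\langle i\rangle-\langle j\rangle .$$

All its marginals are zero, and (1) says that $C\cdot E(i,j)\le0$.

**Definition 2.1** For a cost array $C$:

1. the *defect* $\operatorname{def}(C)$ is the maximum of $C\cdot E(i,j)$ over all $i$ and $j$;
2. the *regret* $\operatorname{reg}(C)$ is the maximum, over all supplies of total mass 1, of the greedy cost minus the optimal cost;
3. the *distance* $\operatorname{dist}(C)$ is the minimum of $\max_i|c[i]-c'[i]|$ over all Monge arrays $C'$.

Each measure is zero exactly on the Monge arrays, and $\kappa(d,n)$ is the supremum of $\operatorname{dist}(C)/\operatorname{reg}(C)$ over the remaining arrays.

We use two standard facts. First, the greedy solution is the unique feasible solution whose support is a chain in the coordinatewise order. It is the joint distribution of the $d$ quantile functions at a common uniform point, so it depends continuously on the supplies. Second, the Monge property is local.

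**Lemma 2.2 (Topkis [11]; Aggarwal and Park [1])** An array is Monge if and only if (1) holds on every unit square, that is, whenever $i=v+e_k$ and $j=v+e_l$ for a cell $v$ and distinct unit vectors $e_k,e_l$. ■

The next lemma shows that, in fixed dimension, defect and regret agree up to a constant factor. Its last part is the repair of [3], written for arrays.

**Lemma 2.3** Every $n\times\cdots\times n$ array $C$ of dimension $d\ge2$ satisfies

(a) $\operatorname{def}(C)/2\le\operatorname{reg}(C)\le(d-1)\operatorname{def}(C)$;

(b) $\operatorname{reg}(C)\le2\operatorname{dist}(C)$;

(c) $\operatorname{dist}(C)\le d^2(n-1)^2\operatorname{def}(C)/16$.

**Proof** (a) For the marginals of $\frac12(\langle i\rangle+\langle j\rangle)$, the greedy solution is $\frac12(\langle i\wedge j\rangle+\langle i\vee j\rangle)$. This gives the first inequality.

For the second, we compare an arbitrary solution $X$ with the greedy solution for the same marginals. By continuity we may assume that the entries of $X$ are multiples of $1/N$, and so regard $X$ as a list of $N$ cells. For each $k$, choose a member of the list with least $k$th index. At most $d-1$ exchanges among the chosen members produce their meet, which lies below every member of the list. Set it aside and repeat. After at most $(d-1)N$ exchanges the list is a chain, hence the greedy solution. Each exchange raises the cost by at most $\operatorname{def}(C)/N$.

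(b) If $G$ is the greedy solution, $X$ is feasible, and $C'$ is Monge, then $C'\cdot(G-X)\le0$ by [2]. Hence $C\cdot(G-X)\le(C-C')\cdot(G-X)$, and $\|G-X\|\le2$.

(c) Put $\delta=\operatorname{def}(C)$, $L=d(n-1)$, and

$$c'[i]=c[i]-\frac\delta2\Bigl(i_1+\dots+i_d-\frac L2\Bigr)^2+\frac{\delta L^2}{16}.$$

This lowers the violation of every unit square by $\delta$, so $C'$ is Monge by Lemma 2.2. No entry changes by more than $\delta L^2/16$. ■

Parts (a) and (c) give $\kappa(d,n)\le d^2(n-1)^2/8$. The next lemma moves lower bounds to higher dimensions and shorter sides without increasing the regret.

**Lemma 2.4** Let $C$ be an array on $\{0,\dots,M\}^r$, where $M\ge1$, and suppose that $\lfloor d/r\rfloor(n-1)\ge M$. Then some array $C'$ on $\{0,\dots,n-1\}^d$ has $\operatorname{dist}(C')\ge\operatorname{dist}(C)$ and $\operatorname{reg}(C')\le\operatorname{reg}(C)$.

**Proof** Divide the $d$ coordinates into $r$ blocks, each of size at least $\lfloor d/r\rfloor$. Let $\rho(i)\in\{0,\dots,M\}^r$ list the block sums of $i$, each truncated at $M$. Let $P$ be the array with $p[i]=-\sum i_ki_l$, summed over the pairs $k<l$ that lie in a common block. Over the same pairs,

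$$P\cdot E(i,j)=-\sum\max\{0,(i_k-j_k)(j_l-i_l)\}. \tag{2}$$

In particular $P$ is Monge. We take $c'[i]=c[\rho(i)]+Kp[i]$ for a large constant $K$.

For the distance, choose in each block a chain of index tuples with sums $0,1,\dots,M$. The product of these chains is a sublattice that $\rho$ maps isomorphically onto $\{0,\dots,M\}^r$. On it, $P$ is a sum of functions of one block each, and adding such a sum does not affect (1). Restricting a Monge array to this sublattice and subtracting $KP$ shows that $\operatorname{dist}(C')\ge\operatorname{dist}(C)$.

For the regret, call a nonzero array a *circuit* if its marginals are zero and its support is minimal subject to this. There are finitely many circuits up to scaling, so we can choose $K$ such that every circuit $Z$ with $P\cdot Z<0$ has $C'\cdot Z<0$. Fix the supplies, let $G$ be the greedy solution, and let $X$ be optimal for $C'$. The array $G-X$ is a sum of circuits whose signs conform to it [9]. If $P\cdot(G-X)<0$, then a small multiple of one of these circuits would improve $X$. Thus $X$, like $G$, is optimal for $P$.

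By (2), the projection of $X$ to each block is supported on a chain, since otherwise an exchange would lower $P\cdot X$. It therefore equals the projection of $G$ to that block. Consequently the images $\rho X$ and $\rho G$ have the same marginals. Since $\rho$ preserves order, $\rho G$ is supported on a chain and is the greedy solution for those marginals. Hence

$$C'\cdot(G-X)=C\cdot(\rho G-\rho X)\le\operatorname{reg}(C).\qquad ■$$

## 3 A Linear Gap for Three-Dimensional Arrays

We give the three-dimensional construction first because the five-dimensional one is assembled from copies of it. Both build an array layer by layer.

Let $Y=\{0,\dots,M\}^{d-1}$. Call a function $g$ on $Y$ *supermodular* if $-g$ is Monge, and *almost nondecreasing* if $g(y')\ge g(y)-1$ whenever $y\le y'$. A *rise* is a sum of terms $\langle y'\rangle-\langle y\rangle$ with $y\le y'$.

**Lemma 3.1** Let $g_0,\dots,g_M$ be supermodular functions on $Y$ such that $g_{a'}-g_a$ is almost nondecreasing whenever $a\le a'$. Define $c[a,y]=-g_a(y)$.

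(a) We have $\operatorname{def}(C)\le1$.

(b) Let $\nu_0,\dots,\nu_{M-1}$ be rises. Let $\tau$ and $\tau'$ be nonnegative combinations of exchange vectors on $Y$ with $\tau\cdot g_0=\tau'\cdot g_M=0$. Put

$$V=-\sum_{b=0}^{M-1}\nu_b\cdot(g_{b+1}-g_b),\qquad
D=\|\tau-\nu_0\|+\sum_{a=1}^{M-1}\|\nu_{a-1}-\nu_a\|+\|\nu_{M-1}+\tau'\|.$$

Then $D\operatorname{dist}(C)\ge V$.

**Proof** (a) For cells $(a,y)$ and $(a',y')$ with $a\le a'$, the violation of (1) equals

$$\bigl[g_a(y)+g_a(y')-g_a(y\wedge y')-g_a(y\vee y')\bigr]+\bigl[(g_{a'}-g_a)(y')-(g_{a'}-g_a)(y\vee y')\bigr].$$

The first bracket is at most 0 and the second is at most 1.

(b) Consider the array

$$\sigma=\langle0\rangle\otimes\tau+\sum_{b=0}^{M-1}\bigl(\langle b+1\rangle-\langle b\rangle\bigr)\otimes\nu_b+\langle M\rangle\otimes\tau'. \tag{3}$$

For $y\le y'$, the array $(\langle b+1\rangle-\langle b\rangle)\otimes(\langle y'\rangle-\langle y\rangle)$ is the exchange vector of $(b,y')$ and $(b+1,y)$. So $\sigma$ is a nonnegative combination of exchange vectors, and $C'\cdot\sigma\le0$ for every Monge array $C'$. Also $C\cdot\sigma=V$ and $\|\sigma\|=D$. Therefore $V\le(C-C')\cdot\sigma\le D\max_i|c[i]-c'[i]|$. ■

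To use the lemma, we want consecutive rises that consist of different pairs but are almost equal as arrays. The two maximum matchings that cover a zigzag path have this property.

**Theorem 3.2** For every $n\ge2$, there is an $n\times n\times n$ array $C$ with $\operatorname{def}(C)\le1$, $\operatorname{reg}(C)\le2$, and $\operatorname{dist}(C)\ge(n-1)/6$. Consequently $\kappa(d,n)\ge(n-1)/12$ for all $d\ge3$.

**Proof** Let $M=n-1$, and write the points of $Y$ as $u=(u_1,u_2)$. Let $f$ be the indicator function of the $M$ points with $u_1+u_2=M+1$, and put

$$G_1=2u_2-f,\qquad G_2=2u_1-f .$$

Each is almost nondecreasing, and $G_1+G_2=2(u_1+u_2-f)$ is nondecreasing. Let $k(b)=1$ for even $b$ and $k(b)=2$ for odd $b$, and set

$$g_a=Ku_1u_2+\sum_{b<a}G_{k(b)},$$

where $K$ is large enough to make every $g_a$ supermodular. A difference $g_{a'}-g_a$ with $a\le a'$ is a nonnegative multiple of $G_1+G_2$ plus at most one further $G_k$. Lemma 3.1(a) gives $\operatorname{def}(C)\le1$, and Lemma 2.3(a) gives $\operatorname{reg}(C)\le2$.

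For $k=1,2$, consider the rise

$$\mu^k=\sum_{u:\,f(u)=1}\bigl(\langle u\rangle-\langle u-e_k\rangle\bigr).$$

It satisfies $\|\mu^k\|=2M$ and $\mu^k\cdot G_k=-M$. Moreover, $\mu^1-\mu^2=\langle(M,0)\rangle-\langle(0,M)\rangle$. Apply Lemma 3.1(b) with $\nu_b=\mu^{k(b)}$ and $\tau=\tau'=0$. Then $V=M^2$ and $D=4M+2(M-1)<6M$, so $\operatorname{dist}(C)\ge M/6$. The last assertion follows from Lemma 2.4. ■

## 4 A Quadratic Gap in Five or More Dimensions

Two things limit the preceding proof to a linear bound. Each interior layer contributes to $D$ a fraction about $1/n$ of the size of a rise, because the zigzag has length about $n$. The first and last layers each contribute a whole rise. We shall reduce both contributions by a further factor of order $n$.

Fix $m\ge1$, and let

$$M=2m+2,\qquad q=(M+1)^2,\qquad Y=\{0,\dots,M\}^4 .$$

Write a point of $Y$ as $y=(u,z)$, where $u=(u_1,u_2)$ and $z=(z_1,z_2)$, and define its *height* by

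$$h(y)=2(u_1+u_2)+z_1+z_2 .$$

Let $S_j$ be the sum of $\langle y\rangle$ over the points of height $j$, and put $\mu^*=S_{2m+2}-S_{2m}$.

We begin with the zigzags. A *sheet* is a pair $z$ for which $z_1+z_2$ is even and at most $2m$. There are $(m+1)^2$ sheets. We call a sheet *even* or *odd* according to the common parity of $z_1$ and $z_2$. On a sheet $z$, put $U=m-(z_1+z_2)/2$. Its *lower points* are the points $(u,z)$ with $u_1+u_2=U$. Its *upper points* are the points $(u,z)$ with $u_1+u_2=U+1$ and $u_1,u_2\ge1$.

The lower points of all the sheets are exactly the points of height $2m$. The upper points have height $2m+2$, and their number is

$$W=\sum_{s=0}^{m}(2s+1)(m-s)=1^2+\dots+m^2\ge m^3/3 .$$

Each sheet carries the two matchings of Section 3. For $j=1,2$, the matching *in direction $j$* pairs each upper point with the lower point obtained by reducing $u_j$ by 1. Direction 1 misses only the lower point with $u=(U,0)$, and direction 2 misses only the one with $u=(0,U)$.

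From these matchings we form four lists of comparable pairs.

- $\mathcal M^1$ uses direction 1 on even sheets and direction 2 on odd sheets.
- $\mathcal M^2$ uses direction 2 on even sheets and direction 1 on odd sheets.
- $\mathcal M^3$ uses direction 1 on every sheet.
- $\mathcal M^4$ uses direction 2 on every sheet.

We next join the zigzags of neighboring sheets. If $z$ is a sheet with $z_2\ge1$, then $z'=(z_1+1,z_2-1)$ is a sheet with the same $U$ and the opposite parity. Hence $\mathcal M^1$ on $z$ and $\mathcal M^2$ on $z'$ use the same direction. The lower points that they miss are therefore $(p,z)$ and $(p,z')$ for the same $p$. Both lie below the *joint*

$$w=(p,\,z_1+1,\,z_2),$$

which has height $2m+1$. We add the pair $((p,z),w)$ to $\mathcal M^1$ and the pair $((p,z'),w)$ to $\mathcal M^2$.

Let $\mu^k$ be the rise $\sum(\langle y'\rangle-\langle y\rangle)$, summed over the pairs $y\le y'$ in $\mathcal M^k$.

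**Lemma 4.1** We have $\|\mu^1-\mu^2\|\le2(m+1)$, and $\|\mu^k-\mu^*\|\le2q$ for $k=1,2,3,4$.

**Proof** Both $\mathcal M^1$ and $\mathcal M^2$ use every upper point and every joint once. The first uses every lower point once, except for one point on each of the $m+1$ sheets with $z_2=0$. The second does the same, with exceptions on the $m+1$ sheets with $z_1=0$. This proves the first bound.

For the second, $\mu^k$ and $\mu^*$ can differ only in the following terms. Each sheet has one lower point missed by its matching and two points of height $2m+2$ that are not upper points. Each sheet accounts for at most one pair involving a joint, which contributes two terms. Finally, there are $2m+3$ points of height $2m+2$ with $u=(0,0)$. The total is at most $5(m+1)^2+2m+3\le2q$. ■

The next lemma shows that the folded zigzags are compatible with the order of $Y$.

**Lemma 4.2** There are almost nondecreasing functions $G_1$ and $G_2$ on $Y$ such that $G_1+G_2$ is nondecreasing and $\mu^1\cdot G_1=\mu^2\cdot G_2=-W$.

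**Proof** Define

$$\gamma_1(y)=(M+1)z_2+\begin{cases}u_2&\text{if } z_2 \text{ is even},\\ u_1&\text{if } z_2 \text{ is odd},\end{cases}
\qquad
\gamma_2(y)=(M+1)z_1+\begin{cases}u_1&\text{if } z_1 \text{ is even},\\ u_2&\text{if } z_1 \text{ is odd}.\end{cases}$$

Both are nondecreasing, since $0\le u_1,u_2\le M$. Moreover, $\gamma_k$ takes equal values on the two members of each pair in $\mathcal M^k$. For pairs within a sheet, this follows from the choice of directions. For pairs involving a joint, it holds because $\gamma_1$ does not depend on $z_1$ and $\gamma_2$ does not depend on $z_2$.

Let $f$ be the indicator function of the upper points, and put $G_k=2\gamma_k-f$. Then $G_k$ is almost nondecreasing. It drops by 1 along each of the $W$ pairs of $\mathcal M^k$ that end at an upper point, and it is constant on the other pairs.

It remains to show that $\gamma_1+\gamma_2-f$ is nondecreasing. For this it suffices that $\gamma_1+\gamma_2$ increases by at least 1 from $y$ to $y'$ whenever $y\le y'$, $y\ne y'$, and $y'$ is an upper point. If the two points differ in $z$, this follows from the factor $M+1$. Otherwise they lie on one sheet, where $\gamma_1+\gamma_2$ equals $u_1+u_2$ plus a constant. ■

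We now prepare the cancellation in the first and last layers. Let $Y^\circ$ be the set of points with $z_1,z_2<M$. For $y\in Y^\circ$, let

$$\square(y)=\langle y\rangle-\langle y+e_3\rangle-\langle y+e_4\rangle+\langle y+e_3+e_4\rangle$$

be the exchange vector of the unit square at $y$ in the two $z$-coordinates. Write $\Delta g(y)=\square(y)\cdot g$.

**Lemma 4.3** There are a nonnegative combination $\tau$ of the $\square(y)$ with $h(y)\le2m$, and a nonnegative combination $\tau'$ of the $\square(y)$ with $h(y)\ge2m$, such that

$$\|\tau-\mu^*\|\le6q,\qquad\|\tau'+\mu^*\|\le14q .$$

**Proof** For $j\in\{2m-1,2m\}$, let $T_j$ be the sum of $\square(y)$ over the points with $h(y)\le j$. Fix $u$ and put $J=j-2(u_1+u_2)$. If $J\ge0$, the squares with this $u$ form a staircase in the $z$-plane. Their sum telescopes to

$$\langle(0,0)\rangle+\sum_{\substack{z_1+z_2=J+2\\ z_1,z_2\ge1}}\langle z\rangle-\sum_{z_1+z_2=J+1}\langle z\rangle .$$

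This differs in three terms from the part of $S_{j+2}-S_{j+1}$ with the same $u$. If $J<0$, there are no such squares, and that part has at most three terms. There are $q$ values of $u$, so

$$\|T_j-(S_{j+2}-S_{j+1})\|\le3q .$$

Thus $\tau=T_{2m-1}+T_{2m}$ satisfies the first bound.

Let $T$ be the sum of all the $\square(y)$. For each $u$ it telescopes to four corners, so $\|T\|\le4q$. Take $\tau'=2T-\tau$. The coefficient of $\square(y)$ in $\tau'$ is 0, 1, or 2 according as $h(y)$ is less than, equal to, or greater than $2m$. The second bound follows from the first. ■

To use $\tau$ and $\tau'$, we need their squares to be tight in the first and last layers. This is the purpose of $\mathcal M^3$ and $\mathcal M^4$. They occupy one step each, and they let us add an arbitrary function of $(u_2,z)$ and an arbitrary function of $(u_1,z)$, up to linear terms. Assign a type to each of the $M$ steps by

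$$\bigl(k(0),k(1),\dots,k(M-1)\bigr)=(3,\ \underbrace{1,2,1,2,\dots,1,2}_{2m\text{ steps}},\ 4).$$

**Lemma 4.4** There are functions $g_0$, $G_3$, and $G_4$ on $Y$ such that, with $g_a=g_0+\sum_{b<a}G_{k(b)}$:

1. $G_3$ and $G_4$ are nondecreasing, $G_3$ does not depend on $u_1$, and $G_4$ does not depend on $u_2$;
2. every $g_a$ is supermodular;
3. $\Delta g_0(y)=0$ whenever $h(y)\le2m$, and $\Delta g_M(y)=0$ whenever $h(y)\ge2m$.

**Proof** For a function $\varphi$ on $Y^\circ$, define a function on $Y$ by

$$(\mathcal I\varphi)(u,z)=\sum_{z_1'<z_1,\ z_2'<z_2}\varphi(u,z').$$

Then $\Delta\mathcal I\varphi=\varphi$. If $\varphi$ does not depend on $u_j$, then neither does $\mathcal I\varphi$.

Let $H=m(G_1+G_2)$. For given $u_2$ and $z$, at most one value of $u_1$ makes $h(y)=2m$. Hence there is a function $\psi$ on $Y^\circ$, not depending on $u_1$, such that $\psi=-\Delta H$ at all points of height $2m$. For a constant $\Lambda$, begin with

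$$G_3=\mathcal I\bigl(\psi+\Lambda(2m-2u_2-z_1-z_2)\bigr),\qquad G_4=\mathcal I(-2\Lambda u_1).$$

The sum of all the steps, $N=H+G_3+G_4$, satisfies

$$\Delta N=\Delta H+\psi+\Lambda(2m-h).$$

This is zero at height $2m$. For large $\Lambda$, it is positive at all smaller heights and negative at all greater heights. Put $g_0=\mathcal I(\max\{0,-\Delta N\})$. Since $g_M=g_0+N$,

$$\Delta g_0=\max\{0,-\Delta N\},\qquad \Delta g_M=\max\{0,\Delta N\}.$$

Both are nonnegative, and property 3 holds.

We finish with three adjustments, made in order. None of them changes $\Delta g_0$ or $\Delta g_M$, and none makes $G_3$ depend on $u_1$ or $G_4$ on $u_2$.

First, add $Kz_1z_2$ to $G_3$ and subtract it from $G_4$. This raises $\Delta g_a$ by $K$ for $0<a<M$. For large $K$, every $\Delta g_a$ is nonnegative.

Second, add $K'(u_2+z_1+z_2)$ to $G_3$ and $K'(u_1+z_1+z_2)$ to $G_4$. For large $K'$, property 1 holds. Linear terms have no effect on the unit squares of any layer.

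Third, add $K''\bigl(u_1u_2+(u_1+u_2)(z_1+z_2)\bigr)$ to $g_0$, and hence to every $g_a$. This does not change any $\Delta g_a$. It raises by $K''$ the mixed difference on every unit square in the other five pairs of coordinates. For large $K''$, Lemma 2.2 gives property 2. ■

**Theorem 4.5** For every $m\ge1$, there is a five-dimensional array $C$ of side $2m+3$ with

$$\operatorname{def}(C)\le1,\qquad\operatorname{reg}(C)\le4,\qquad\operatorname{dist}(C)\ge m^2/1250 .$$

**Proof** Let $c[a,y]=-g_a(y)$, with $g_a$ as in Lemma 4.4. For $a\le a'$, the difference $g_{a'}-g_a$ is a sum of terms $G_3$, $G_4$, and $G_1+G_2$, together with at most one further $G_1$ or $G_2$. It is therefore almost nondecreasing. Lemmas 3.1(a) and 2.3(a) give the first two bounds.

Apply Lemma 3.1(b) with $\nu_b=\mu^{k(b)}$, and with $\tau$ and $\tau'$ from Lemma 4.3. Property 3 gives $\tau\cdot g_0=\tau'\cdot g_M=0$. Property 1 gives $\mu^3\cdot G_3=\mu^4\cdot G_4=0$. By Lemma 4.2, each of the other $2m$ steps contributes $W$ to $V$, so

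$$V=2mW\ge2m^4/3 .$$

By Lemmas 4.1 and 4.3,

$$
\begin{aligned}
D&=\|\tau-\mu^3\|+\|\mu^3-\mu^1\|+(2m-1)\|\mu^1-\mu^2\|+\|\mu^2-\mu^4\|+\|\mu^4+\tau'\|\\
&\le8q+4q+q+4q+16q=33q .
\end{aligned}
$$

Since $q=(2m+3)^2\le25m^2$, we obtain $\operatorname{dist}(C)\ge V/D\ge m^2/1250$. ■

Our main theorem now follows by lifting.

**Theorem 4.6** There is an absolute constant $\alpha>0$ such that, for all $d\ge5$ and $n\ge2$,

$$\alpha\,d^2n^2\le\kappa(d,n)\le d^2n^2/8 .$$

For the same $d$ and $n$, the supremum of $\operatorname{dist}(C)/\operatorname{def}(C)$ over non-Monge arrays is also $\Theta(d^2n^2)$.

**Proof** The upper bounds come from Lemma 2.3. For the lower bound on $\kappa$, put $L=\lfloor d/5\rfloor(n-1)$, so that $L\ge dn/18$. If $L<4$, then $dn<72$, and it suffices that $\kappa(d,n)\ge1/2$ by Lemma 2.3(b).

Otherwise let $m=\lfloor(L-2)/2\rfloor$. Then $m\ge1$, $m\ge L/5$, and $2m+2\le L$. Theorem 4.5 and Lemma 2.4 give an array of dimension $d$ and side $n$ with regret at most 4 and distance at least $m^2/1250$. Since $m\ge dn/90$, the bound follows. The statement about the defect follows from $\operatorname{def}(C)\le2\operatorname{reg}(C)$. ■

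## 5 Concluding Remarks

We end with three remarks.

1. The optimality proof in [2] improves a solution by exchanges. The proof of Lemma 2.3 shows that exchanges of total weight at most $d-1$ take any rational solution to the greedy one. Other improvements can need far more. In the proof of Theorem 4.5, let $X$ and $X'$ be the negative and positive parts of the array $\sigma$ in (3), each scaled to have mass 1. They have the same marginals, and $X'$ costs no more than $X$ for every Monge array. Suppose that $X'-X=\sum\lambda_{ij}E(i,j)$ with all $\lambda_{ij}\ge0$. Taking the inner product with the array $C$ of that theorem gives $\sum\lambda_{ij}\ge2V/D\ge m^2/625$. Thus, in five dimensions, passing from one solution to a uniformly better one can require exchanging the entire mass $\Omega(n^2)$ times over.

2. For $d=3$ and $d=4$, we have shown only that $\kappa(d,n)$ lies between $\Omega(n)$ and $O(n^2)$. Our quadratic construction uses one coordinate for the layers and two for the zigzags. The remaining two serve both to fold the zigzags and to carry the squares of Lemma 4.3. Lemma 4.4 depends on these last two coordinates being different from $u_1$ and $u_2$, and we do not know whether five coordinates are necessary.

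3. Our distance is the largest change in a single entry, and the array $\sigma$ is supported on a small fraction of the cells. Our arguments therefore do not settle whether small regret forces an array to be close to a Monge array on average. That form of the question may be the more relevant one for the sampling problems described in [2, 4].
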